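\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\vm}{\mathbf{m}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Chernoff bound for programmable discrimination of mixed qubit states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A programmable discriminator receives copies of two unknown states at its program ports and must tell which of the two was fed into its data port. We find the optimal exponential rate at which its error vanishes, for arbitrary mixed qubit states of unknown orientation. For states $\rho_1,\rho_2$ of the same known purity, with $n$ copies at each program port and $m$ at the data port, the minimum error is, to exponential accuracy, $\max_\omega F(\rho_1,\omega)^n Q(\omega,\rho_2)^m$. Here $F$ is the Uhlmann fidelity, $Q$ is the quantum Chernoff overlap, and $\omega$ runs over the states of that purity. A single machine attains this rate for all pairs at once. For general purities and loads we determine every achievable trade-off between the two errors, in terms of an optimization over a few real parameters. Two principles of classical statistics fail as a consequence: the rate is not that of the least favorable pair of inputs, and the training sample that Gutman's optimal test discards becomes useful.
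\end{abstract}
\maketitle

\section{Introduction}

We often have to recognize an object by comparing it with examples, with no description of the alternatives at hand. When a description is available, the limits on recognizing a quantum state are well understood. Given $m$ copies of one of two known states, the minimum error probability decays as $Q^m$, where $Q=\min_{0\le s\le1}\tr\rho_1^s\rho_2^{1-s}$. This is the quantum Chernoff bound~\cite{audenaert,ns}.

A programmable discriminator~\cite{dusek,bergou,hhh} works from examples alone. Copies of $\rho_1$ and $\rho_2$ enter two program ports, and copies of one of them enter a data port. Sent\'{\i}s, Bagan, Calsamiglia and Mu\~noz-Tapia~\cite{sentis} extended these machines to mixed qubit states and asked how the error scales with the number of copies. They averaged the error over all pairs of states, and found it to decay as the inverse of that number. Such an average is dominated by nearly identical pairs. For any two distinct states the error can be made exponentially small, and the best exponent is the programmable counterpart of the Chernoff bound.

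For pure states the exponent was computed by Akimoto and Hayashi~\cite{akimoto}, using the fact that the problem splits into two-dimensional blocks. For mixed states, precise asymptotics are known with a single data copy~\cite{sentis,guta,fanizza}. With many data copies the blocks grow, and the two hypotheses are diagonal in bases related by general $6j$ symbols. This is a composite testing problem with a group symmetry. Such problems have been treated through regularized, many-copy quantities~\cite{hmh}, and through single-copy bounds built from matrix geometric means~\cite{msw,fmvw}. Explicit exponents are known for testing a fixed state against an orbit of the phase rotations that leave it invariant~\cite{hf,fvk}. There the two averaged states commute, which is not the case here.

In this paper we solve the problem for mixed qubit states. In the setting of Ref.~\cite{sentis}, the states have a known purity (Bloch vector length) $r$, and the ports hold $n$, $m$ and $n$ copies. If the Bloch vectors form an angle $\theta$, we show that the minimum error is, to exponential accuracy,
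\begin{equation}\label{main}
\max_{0\le x\le\theta}F(\theta-x)^n\,Q(x)^m ,
\end{equation}
where
\begin{equation}\label{FQ}
\begin{split}
F(x)&=1-r^2\sin^2(x/2),\\
Q(x)&=1-\big(1-\sqrt{1-r^2}\big)\sin^2(x/2)
\end{split}
\end{equation}
are the fidelity $\|\sqrt{\rho}\sqrt{\omega}\|_1^2$ and the Chernoff overlap of two such states at an angle $x$. One machine attains~\eqref{main} for all angles, and a machine that is told $\theta$ cannot do better.

We derive this from a general result. For arbitrary purities and loads, one may prescribe an exponent for each of the two errors and for each pair of states, and we determine exactly which prescriptions can be met. In particular, this solves for qubits the problem of Gutman~\cite{gutman}, in which one error must be uniformly small over all pairs. Classically, an optimal test for that problem ignores one of the two training samples. We prove that this is no longer so for noncommuting states.

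The main tool is a family of deformed matrix powers, which we call twisted powers. They give the powers of a rotation-averaged many-copy state up to polynomial factors, so no $6j$ symbol has to be estimated.

We proceed as follows. Section~\ref{sec:states} sets up the problem. We bound the error from below in Sec.~\ref{sec:lower} and build a machine that meets the bound in Sec.~\ref{sec:machine}. Equation~\eqref{main} is obtained in Sec.~\ref{sec:purity}, and its limits are discussed in Sec.~\ref{sec:limits}. Section~\ref{sec:universal} deals with completely unknown states. Two technical proofs are given in appendices, after the conclusions.

\section{Effective states}\label{sec:states}

The program ports $A$ and $C$ receive $aN$ copies of $\rho_1$ and $cN$ copies of $\rho_2$. The data port $B$ receives $bN$ copies of $\rho_k$, with $k=1$ or $2$. The integers $a,b\ge1$ and $c\ge0$ are fixed, and $L=(a+b+c)N$ is the total number of qubits. By a \emph{pair} we mean an ordered pair $\brho=(\rho_1,\rho_2)$ of full-rank qubit states. Logarithms are natural.

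The orientation of the pair is unknown. Let $\mathcal G(X)=\int dU\,U^{\otimes L}XU^{\dagger\otimes L}$, with $dU$ the normalized Haar measure of $SU(2)$. The effective states are
\begin{equation}\label{Sigma}
\Sigma_k(\brho)=\mathcal G\big(\rho_1^{\otimes aN}\otimes\rho_k^{\otimes bN}\otimes\rho_2^{\otimes cN}\big).
\end{equation}
We use the same notation when $\rho_1,\rho_2$ are unnormalized positive matrices. A machine is a measurement $\{T,\openone-T\}$, whose first outcome means $k=1$. Its error probabilities are
\begin{equation}
P_1(\brho)=\tr(\openone-T)\Sigma_1(\brho),\quad P_2(\brho)=\tr T\Sigma_2(\brho).
\end{equation}
The machines we construct commute with $U^{\otimes L}$, so their errors are the same for every orientation. All our results thus also hold if the average over orientations is replaced by the worst case.

The operator $\rho_1^{\otimes(a+b)N}$ is block diagonal in the total spin $j_{AB}$ and acts trivially on the multiplicity spaces. The same holds for $\rho_2^{\otimes cN}$ and $j_C$. Since two spins couple to each total spin $J$ at most once, Schur's lemma gives
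\begin{equation}\label{blocks}
\Sigma_1(\brho)=\sum_{\bj}f_{\bj}(\brho)\,\Pi_{\bj},\quad
\Sigma_2(\brho)=\sum_{\bk}f'_{\bk}(\brho)\,\Pi'_{\bk}.
\end{equation}
Here $\Pi_{\bj}$ projects onto the quantum numbers $\bj=(J,j_{AB},j_C)$, and $\Pi'_{\bk}$ onto $\bk=(J,j_A,j_{BC})$. Each label takes at most $(L+1)^3$ values.

A \emph{twist} is a traceless Hermitian $2\times2$ matrix $H$. It is \emph{planar} for $\brho$ if the Bloch vectors of $H$, $\rho_1$ and $\rho_2$ are linearly dependent. We define the twisted power
\begin{equation}\label{twisted}
\rho^{(s,H)}=e^{sH}\big(e^{-H}\rho\,e^{-H}\big)^s e^{sH},
\end{equation}
and write $\brho^{(s,H)}=(\rho_1^{(s,H)},\rho_2^{(s,H)})$. The twisted power equals $\openone$ at $s=0$ and $\rho$ at $s=1$, and reduces to $\rho^s$ if $[H,\rho]=0$. It is congruent to the weighted geometric mean of $e^{2H}$ and $\rho$, a mean used in a different way in Refs.~\cite{msw,fmvw}.

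Given two pairs $\brho,\brho'$ and two twists $H,H'$, set $\alpha_i=\rho_i^{(s,H)}$ and $\beta_i=U{\rho'_i}^{(1-s,H')}U^\dagger$. Define
\begin{align}
\psi(s,U)={}&a\log\tr\alpha_1\beta_1+b\log\tr\alpha_1\beta_2\nonumber\\
&+c\log\tr\alpha_2\beta_2,\label{psi}\\
\Psi(s)={}&\max_{U\in SU(2)}\psi(s,U).\label{Psi}
\end{align}
The function $\Psi$ is continuous in $s$, the states and the twists, and $\Psi(0)=\Psi(1)=0$. From Eq.~\eqref{Sigma},
\begin{equation}\label{overlap}
\tr\Sigma_1\big(\brho^{(s,H)}\big)\Sigma_2\big({\brho'}^{(1-s,H')}\big)=\int dU\,e^{N\psi(s,U)} .
\end{equation}

The maximum in~\eqref{Psi} involves only one angle. Suppose that the four Bloch vectors are nonzero. Let $\vartheta$, $\vartheta'$ and $\varphi$ be the angles between those of $\alpha_1$ and $\alpha_2$, of $\beta_1$ and $\beta_2$, and of $\alpha_1$ and $\beta_2$, respectively. The angles in the first and third traces of~\eqref{psi} are at least $|\vartheta'-\varphi|$ and $|\vartheta-\varphi|$. Both values are reached by rotating the $\beta$'s, first about the axis of $\beta_2$ and then about that of $\alpha_1$. Hence
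\begin{align}
\Psi(s)=\max_{0\le\varphi\le\pi}\big\{&a\log[u_A+v_A\cos(\vartheta'-\varphi)]\nonumber\\
&+b\log[u_B+v_B\cos\varphi]\nonumber\\
&+c\log[u_C+v_C\cos(\vartheta-\varphi)]\big\},\label{oneangle}
\end{align}
where the numbers $u_X>v_X>0$ depend only on the spectra of the $\alpha$'s and $\beta$'s.

\section{Lower bound on the error}\label{sec:lower}

We adapt the argument of Nussbaum and Szko{\l}a~\cite{ns}, replacing spectral projectors by positive operators that depend on the twists. Fix two pairs, two twists and two real numbers $E_1,E_2$, and let
\begin{equation}
g(s)=sE_1+(1-s)E_2+\Psi(s).
\end{equation}

We have $\Sigma_1(\brho^{(s,H)})=\mathcal G(V^sW^sV^s)$, where $V=(e^H)^{\otimes L}$ and $W$ is the appropriate tensor product of the matrices $e^{-H}\rho_ie^{-H}$. Let $V=\sum_v vV_v$ and $W=\sum_w wW_w$ be the spectral decompositions. Since $V^{it}$ is a collective rotation for real $t$, the map $\mathcal G$ annihilates $V_vW_wV_{v'}$ unless $v=v'$. Therefore
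\begin{equation}
e^{sNE_1}\Sigma_1\big(\brho^{(s,H)}\big)=\sum_\mu x_\mu^sX_\mu ,
\end{equation}
with $\mu=(v,w)$, $x_\mu=e^{NE_1}v^2w$ and $X_\mu=\mathcal G(V_vW_wV_v)\ge0$. Setting $s=0$ and $s=1$ gives $\sum_\mu X_\mu=\openone$ and $\sum_\mu x_\mu X_\mu=e^{NE_1}\Sigma_1(\brho)$. We define $y_\nu$ and $Y_\nu$ in the same way from $\Sigma_2$, $\brho'$, $H'$ and $E_2$.

For any machine, $T\ge T^2$ and $\openone-T\ge(\openone-T)^2$. In terms of the Hilbert--Schmidt norm we then have
\begin{align}
e^{NE_1}&P_1(\brho)+e^{NE_2}P_2(\brho')\nonumber\\
&\ge\sum_{\mu\nu}x_\mu\big\|Y_\nu^{1/2}(\openone-T)X_\mu^{1/2}\big\|_2^2\nonumber\\
&\qquad+\sum_{\mu\nu}y_\nu\big\|Y_\nu^{1/2}TX_\mu^{1/2}\big\|_2^2\nonumber\\
&\ge\frac12\sum_{\mu\nu}\min\{x_\mu,y_\nu\}\tr X_\mu Y_\nu .\label{NS}
\end{align}
By Eq.~\eqref{overlap} and the continuity of $\psi$ in $U$,
\begin{equation}\label{mgf}
\lim_{N\to\infty}\frac1N\log\sum_{\mu\nu}x_\mu^sy_\nu^{1-s}\tr X_\mu Y_\nu=g(s).
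\end{equation}
In particular $g$ and $\Psi$ are convex.

Assume for the moment that neither twist is planar. In the eigenbasis of $H$, and for $s>0$, the off-diagonal entry of $\rho^{(s,H)}$ is a positive multiple of that of $\rho$. The Bloch vectors of $\alpha_1$ and $\alpha_2$ thus have linearly independent components transverse to $H$, and similarly for the $\beta$'s. It follows that $\vartheta$, $\vartheta'$ and the coefficients in~\eqref{oneangle} are smooth for $0<s<1$. Since $\cos(\vartheta-\varphi)$ is a concave function of $\cos\varphi$, the expression in braces is strictly concave in $\cos\varphi$ and has a unique maximizer. By the envelope theorem, $g$ is differentiable on $(0,1)$.

Fix $s\in(0,1)$ and give $(\mu,\nu)$ a probability proportional to the summand in~\eqref{mgf}. Let $z=N^{-1}\log(x_\mu/y_\nu)$. Markov's inequality for $e^{\pm\delta Nz}$, together with~\eqref{mgf} at $s\pm\delta$ for small $\delta$, shows that $z\to g'(s)$ in probability. Also,
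\begin{equation*}
\min\{x_\mu,y_\nu\}=x_\mu^sy_\nu^{1-s}e^{N\min\{(1-s)z,\,-sz\}} .
\end{equation*}
The last sum in~\eqref{NS} therefore grows at a rate of at least $g(s)+\min\{(1-s)g'(s),-sg'(s)\}$. If $g'$ vanishes somewhere, we choose that point. Otherwise we let $s\to0$ if $g'>0$, and $s\to1$ if $g'<0$; the second term tends to zero because $g'$ is monotonic. For every sequence of machines we obtain
\begin{align}
\liminf_{N\to\infty}\frac1N\log\big[e^{NE_1}P_1(\brho)&+e^{NE_2}P_2(\brho')\big]\nonumber\\
&\ge\min_{0\le s\le1}g(s).\label{converse}
\end{align}

The assumption on the twists can now be dropped. An arbitrarily small change of the states and twists makes both twists nonplanar. As the states have full rank, the new ones are bounded by $e^\delta$ times the old ones, with $\delta$ as small as we wish. The errors then increase by a factor of at most $e^{\delta L}$, while $\min_sg(s)$ changes continuously. So Eq.~\eqref{converse} holds for all pairs and twists.

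\section{The optimal machine}\label{sec:machine}

We next show that~\eqref{converse} is the only restriction. The key fact is proved in Appendix~\ref{app:powers}: for every pair $\brho$ and every label $\bj$ there is a planar twist $H$ such that
\begin{equation}\label{key}
f_{\bj}(\brho)^s\,\Pi_{\bj}\le2(L+1)^3\,\Sigma_1\big(\brho^{(s,H)}\big)
\end{equation}
for all $s\in[0,1]$. The same holds for $f'_{\bk}$, $\Pi'_{\bk}$ and $\Sigma_2$. It is essential that $H$ does not depend on $s$.

Let $\mathcal F$ be any set of pairs, and let $E_1,E_2$ be bounded nonnegative functions on $\mathcal F$. Suppose that
\begin{equation}\label{criterion}
\min_{0\le s\le1}\big[sE_1(\brho)+(1-s)E_2(\brho')+\Psi(s)\big]\le0
\end{equation}
for all $\brho,\brho'\in\mathcal F$ and all planar twists. Define
\begin{equation}
\begin{split}
x_{\bj}&=\sup_{\brho\in\mathcal F}e^{NE_1(\brho)}f_{\bj}(\brho),\\
y_{\bk}&=\sup_{\brho\in\mathcal F}e^{NE_2(\brho)}f'_{\bk}(\brho),
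\end{split}
\end{equation}
and $X=\sum_{\bj}x_{\bj}\Pi_{\bj}$, $Y=\sum_{\bk}y_{\bk}\Pi'_{\bk}$. Our machine is the projector $T$ onto the positive part of $X-Y$. It is rotation invariant. It has the same block structure as the machine of Ref.~\cite{sentis}, with different diagonal weights.

This $T$ minimizes $\tr X(\openone-T)+\tr YT$, and the minimum obeys
\begin{equation}\label{oneshot}
\tr X(\openone-T)+\tr YT\le2\sum_{\bj\bk}\min\{x_{\bj},y_{\bk}\}\tr\Pi_{\bj}\Pi'_{\bk}.
\end{equation}
A bound of this type is due to Li~\cite{li}, and the constant 2 to Cheng and Liu~\cite{chengliu}. For completeness we give a short proof. Let $R=\sum_{x_{\bj}\ge y_{\bk}}\Pi'_{\bk}\Pi_{\bj}$ and $S=\openone-R$. Both $M=R^\dagger R+S^\dagger S$ and $M'=RR^\dagger+SS^\dagger$ are at least $\openone/2$. Since $RS=SR$, the isometries
\begin{equation*}
\begin{pmatrix}R\\S\end{pmatrix}M^{-1/2},\qquad
\begin{pmatrix}S^\dagger\\-R^\dagger\end{pmatrix}{M'}^{-1/2}
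\end{equation*}
have orthogonal, hence complementary, ranges. Thus $RM^{-1}R^\dagger+S^\dagger{M'}^{-1}S=\openone$. This is a measurement whose elements are bounded by $2RR^\dagger$ and $2S^\dagger S$, so its cost is at most $2\|SX^{1/2}\|_2^2+2\|Y^{1/2}R\|_2^2$. That equals the right-hand side of~\eqref{oneshot}, because the operators $\Pi'_{\bk}\Pi_{\bj}$ are Hilbert--Schmidt orthogonal.

Consider one term of the sum in~\eqref{oneshot}. Choose $\brho$ and $\brho'$ that attain $x_{\bj}$ and $y_{\bk}$ within a factor of 2. Then choose $H$ and $H'$ as in~\eqref{key}, and finally $s$ as in~\eqref{criterion}. Using $\min\{x,y\}\le x^sy^{1-s}$ and Eq.~\eqref{overlap}, we see that the term is at most
\begin{equation*}
8(L+1)^6e^{N[sE_1(\brho)+(1-s)E_2(\brho')+\Psi(s)]}\le8(L+1)^6 .
\end{equation*}
There are at most $(L+1)^6$ terms. Since $e^{NE_1(\brho)}\Sigma_1(\brho)\le X$ and $e^{NE_2(\brho)}\Sigma_2(\brho)\le Y$, we conclude that
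\begin{equation}\label{direct}
P_k(\brho)\le16(L+1)^{12}e^{-NE_k(\brho)}
\end{equation}
for $k=1,2$, every $\brho\in\mathcal F$ and every $N\ge1$. Unbounded functions are handled by using $\min\{E_k,N\}$ at step $N$. Together with Eq.~\eqref{converse}, this proves our general result.

\begin{theorem}\label{th:general}
Let $\mathcal F$ be any set of pairs of mixed qubit states, and let $E_1,E_2:\mathcal F\to[0,\infty)$. There is a sequence of machines with
\begin{equation*}
\liminf_{N\to\infty}-\frac1N\log P_k(\brho)\ge E_k(\brho)
\end{equation*}
for $k=1,2$ and all $\brho\in\mathcal F$ if and only if Eq.~\eqref{criterion} holds for all $\brho,\brho'\in\mathcal F$ and all twists $H,H'$. It is enough to check planar twists.
\end{theorem}

In particular, let $P^{\rm ME}(\brho)$ be the minimum of $[P_1(\brho)+P_2(\brho)]/2$ over all machines, that is, the minimum error when the pair is known up to a rotation. Equations~\eqref{converse} and~\eqref{direct}, with $\brho'=\brho$, give
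\begin{equation}\label{chernoff}
\lim_{N\to\infty}\frac1N\log P^{\rm ME}(\brho)=\sup_{H,H'}\ \min_{0\le s\le1}\Psi(s).
\end{equation}
With planar twists, this is an optimization over six real numbers: two for each twist, $s$ and $\varphi$.

\section{States of known purity}\label{sec:purity}

We now take $c=a$ and give all states the same purity $r\in(0,1)$. The optimization can then be carried out. We write
\begin{equation*}
\kappa=\sqrt{1-r^2},\quad \tau=\frac r{1+\kappa},\quad p=\frac{1+\kappa}2,
\end{equation*}
and $\bar p=1-p=p\tau^2$. In this notation
\begin{equation}\label{FQ2}
F(x)=|p+\bar pe^{ix}|^2,\qquad Q(x)=p+\bar p\cos x .
\end{equation}
For $0\le\theta\le\pi$ we define
\begin{equation}\label{xi}
\xi(\theta)=\min_x\big[-a\log F(\theta-x)-b\log Q(x)\big].
\end{equation}
Both $F$ and $Q$ are even, $2\pi$-periodic and decreasing on $[0,\pi]$. The minimum over all real $x$ is therefore attained in $[0,\theta]$.

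We first compute the twisted square roots. For a planar twist we can choose axes such that
\begin{equation*}
e^{-H}=\frac{\openone+t\sigma_z}{\sqrt{1-t^2}},\quad
\rho=\frac{\openone+r\cos\gamma\,\sigma_z+r\sin\gamma\,\sigma_x}2,
\end{equation*}
with $|t|<1$, where $\rho$ stands for either state of the pair. Write $e^{i\gamma}+\tau t=ve^{i\chi}$ with $v>0$, and $\gamma=\chi+\epsilon$. Then $v\cos\epsilon=1+\tau t\cos\gamma>0$, and we may take
\begin{equation}\label{eps}
\epsilon=\arcsin(\tau t\sin\chi).
\end{equation}
Conversely, every $\chi$ arises in this way from $\gamma=\chi+\epsilon$. The matrix $\tilde\rho=e^{-H}\rho e^{-H}$ has determinant $\kappa^2/4$, so its square root is $(\tilde\rho+\kappa/2)/\sqrt{\tr\tilde\rho+\kappa}$. Here $\tr\tilde\rho+\kappa=2pv^2/(1-t^2)$. Substituting in~\eqref{twisted} we find
\begin{align}
\rho^{(1/2,H)}=\sqrt{\frac p2}\Big(&\cos\epsilon\,\openone+\tau\cos\chi\,\sigma_z\nonumber\\
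&+\tau\sqrt{1-t^2}\,\sin\chi\,\sigma_x\Big).\label{sqrt}
\end{align}

It is convenient to add a fourth dimension and introduce the unit vector
\begin{equation}
\vm=\big(\sqrt{1-t^2}\sin\chi,\ 0,\ \cos\chi,\ t\sin\chi\big).
\end{equation}
Its first three components give the Pauli part of~\eqref{sqrt} and rotate with it. The fourth satisfies $\tau m_4=\sin\epsilon$. Two twisted square roots $\alpha$ and $\beta$, with any relative orientation, thus have overlap
\begin{equation}\label{T}
\tr\alpha\beta=p\cos\eta+\bar p\cos\Delta ,
\end{equation}
where $\eta=\epsilon+\epsilon'$ and $\Delta\in[0,\pi]$ is the angle between $\vm$ and~$\vm'$.

We need three properties of this representation. First, the two members of a pair have $\vm_1\cdot\vm_2=\cos(\chi_1-\chi_2)$. Since $\gamma_i=\chi_i+\epsilon_i$, the angle $\theta$ between their Bloch vectors obeys
\begin{equation}\label{triangle}
\theta\le\angle(\vm_1,\vm_2)+|\epsilon_1-\epsilon_2| .
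\end{equation}
Second, in Eq.~\eqref{T} we always have
\begin{equation}\label{range}
\Delta+|\eta|\le\pi .
\end{equation}
To see this, write $m_4=\sin\zeta$ with $|\zeta|\le\pi/2$. Joining $\vm$ to $\vm'$ through one of the poles of the sphere gives $\Delta\le\pi-|\zeta+\zeta'|$. On the other hand $|\eta|\le|\zeta+\zeta'|$, because $\epsilon=\arcsin(\tau\sin\zeta)$ is an odd, 1-Lipschitz function of $\zeta$. Third,
\begin{equation}\label{fid}
\tr\alpha\beta\le\sqrt{F(\phi)}\quad\text{if}\quad0\le\phi\le\Delta+|\eta| .
\end{equation}
Indeed, reducing $\Delta$ and $|\eta|$ until they add up to $\phi$ can only increase~\eqref{T}. It then equals ${\rm Re}[e^{-i|\eta|}(p+\bar pe^{i\phi})]$, and~\eqref{FQ2} applies.

We can now bound $\Psi(1/2)$ for two pairs with angles $\theta$ and $\theta'$, which need not be equal. Reversing the signs of $\epsilon$ and $m_4$ for both members of a pair changes neither the matrices nor the validity of Eqs.~\eqref{T}--\eqref{fid}. So we may assume $\epsilon_1\ge\epsilon_2$ and $\epsilon'_1\ge\epsilon'_2$. Denote the three traces in~\eqref{psi} by $O_A$, $O_B$ and $O_C$. They have the form~\eqref{T}, with angles $\Delta_A,\Delta_B,\Delta_C$ and
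\begin{equation*}
\eta_A=\epsilon_1+\epsilon'_1,\quad\eta_B=\epsilon_1+\epsilon'_2,\quad\eta_C=\epsilon_2+\epsilon'_2 .
\end{equation*}
Put $x=\Delta_B+\eta_B$ and $x'=\Delta_B-\eta_B$. Both are at most $\pi$ by~\eqref{range}. From~\eqref{triangle} and the triangle inequality on the sphere,
\begin{equation}\label{chain}
\theta-x\le\Delta_C-\eta_C,\qquad\theta'-x'\le\Delta_A+\eta_A .
\end{equation}
For the data port, the Cauchy--Schwarz inequality gives
\begin{align}
O_B&=\cos\frac x2\cos\frac{x'}2+\kappa\sin\frac x2\sin\frac{x'}2\nonumber\\
&\le\sqrt{Q(x)Q(x')} .
\end{align}
If $x\le\theta$, Eqs.~\eqref{fid} and~\eqref{chain} give $O_C^2\le F(\theta-x)$. If $\theta<x\le\pi$, we use $O_C^2\le F(0)$ and $Q(x)\le Q(\theta)$. In both cases $O_C^{2a}Q(x)^b\le e^{-\xi(\theta)}$. In the same way, $O_A^{2a}Q(x')^b\le e^{-\xi(\theta')}$. Multiplying these bounds, we arrive at
\begin{equation}\label{half}
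\Psi(1/2)\le-\tfrac12\xi(\theta)-\tfrac12\xi(\theta').
\end{equation}
Hence $E_1=E_2=\xi$ satisfies~\eqref{criterion} on the set of \emph{all} pairs of purity $r$.

It remains to find twists for which the lower bound~\eqref{converse} matches. Take $H'=H$ along $z$ and $U=\openone$. Let the second pair be the mirror image of the first, $\rho'_1=\sigma_z\rho_2\sigma_z$ and $\rho'_2=\sigma_z\rho_1\sigma_z$. It has the same angle $\theta$, so it is a rotated copy of $\brho$. With these choices $\psi(s,\openone)$ is symmetric under $s\to1-s$. It is also convex, since each trace has the form $\tr e^H\tilde\rho^{\,s}e^H\tilde\rho'^{\,1-s}$, a positive combination of exponentials of $s$. Therefore
\begin{equation}\label{sym}
\min_s\Psi(s)\ge\psi(1/2,\openone).
\end{equation}
The mirror reverses the signs of $\gamma$, $\chi$ and $\epsilon$. So Eq.~\eqref{T} gives $O_B=Q(2\chi_1)$ and
\begin{equation}\label{OA}
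O_A=O_C=p\cos(\epsilon_1-\epsilon_2)+\bar p\cos(\chi_1+\chi_2).
\end{equation}

Let $x\in[0,\theta]$ be optimal in~\eqref{xi}. Set $\phi=\theta-x$, $\eta=\arg(p+\bar pe^{i\phi})$ and $\Delta=\phi-\eta$. Then $0\le\eta<\pi/2$, $\Delta\ge0$ and $\sin\eta=\tau^2\sin\Delta$. We choose $\chi_1=x/2$ and $\chi_2=-x/2-\Delta$, and look for $t$ such that $\epsilon_1-\epsilon_2=\eta$. This difference vanishes at $t=0$. At $t=\tau$ it equals $h(\chi_1)+h(\chi_1+\Delta)$, where $h(y)=\arcsin(\tau^2\sin y)$. The function $h$ is concave on $[0,\pi]$ and vanishes at 0, so it is subadditive. Since $h(y)=h(\pi-y)$ and $\chi_1+\Delta\le\pi$,
\begin{equation*}
\eta=h(\pi-\Delta)\le h(\chi_1)+h(\chi_1+\Delta).
\end{equation*}
By continuity, a suitable $t\in[0,\tau]$ exists. For this $t$ we have $\gamma_1-\gamma_2=x+\Delta+\eta=\theta$, as required. Equation~\eqref{OA} becomes $O_A=O_C=\sqrt{F(\theta-x)}$, and so $\psi(1/2,\openone)=-\xi(\theta)$.

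Combining~\eqref{sym} with~\eqref{converse}, and~\eqref{half} with~\eqref{direct}, we obtain the Chernoff bound for programmable discrimination.

\begin{theorem}\label{th:closed}
Let $0<r<1$, and load the ports with $n=aN$, $m=bN$ and $n$ copies. For every pair $\brho$ of purity $r$ and angle $\theta$,
\begin{equation*}
\lim_{N\to\infty}-\frac1N\log P^{\rm ME}(\brho)=\xi(\theta).
\end{equation*}
Moreover, for all $n,m\ge1$ there is a machine, depending only on $n$, $m$ and $r$, whose two error probabilities are at most
\begin{equation*}
16(2n+m+1)^{12}\max_{0\le x\le\theta}F(\theta-x)^nQ(x)^m
\end{equation*}
for every pair of purity $r$, whatever its angle $\theta$ and its orientation.
\end{theorem}

\section{Limiting cases}\label{sec:limits}

Let us first make the program ports much larger than the data port. The optimal $x$ in~\eqref{xi} tends to $\theta$, and
\begin{equation}
\lim_{a\to\infty}\xi(\theta)=-b\log Q(\theta).
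\end{equation}
This is the Chernoff bound for known states. In the opposite regime the data state is effectively known, and the task is one of state comparison. The optimal $x$ tends to zero, and
\begin{equation}
\lim_{b\to\infty}\xi(\theta)=-a\log F(\theta).
\end{equation}
The Uhlmann fidelity is thus the exact error rate in this limit. Only a phase about the known Bloch vector remains undetermined, so this is in line with the appearance of reverse sandwiched divergences in Ref.~\cite{hf}.

For close states both terms in~\eqref{xi} are quadratic, and the inverses of the two limiting exponents add:
\begin{equation}
\xi(\theta)=\frac{ab\,r^2\theta^2}{4\big(a+b+a\sqrt{1-r^2}\big)}+O(\theta^4).
\end{equation}

As $r\to1$, both $F(x)$ and $Q(x)$ tend to $\cos^2(x/2)$, and we recover the pure-state exponent of Ref.~\cite{akimoto}. Indeed, the error for pure states is an average of $(1-\sqrt{1-c_J^2})/2$, where $c_J$ is the overlap of the two coupling schemes at total spin $J$~\cite{sentis,akimoto}. Up to a constant factor this is the average of $c_J^2$, which is the probability of finding $\rho_1^{\otimes n}\otimes\rho_2^{\otimes m}$ in the symmetric subspace. Writing the projector onto that subspace as an integral over pure product states gives Eq.~\eqref{main} with $r=1$.

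Finally we compare with classical statistics. On a finite alphabet, the error exponent for two sets of distributions is that of their least distinguishable members (see Ref.~\cite{msw}). Here that rule would give $\xi_{\rm pair}=-\max_U\min_s\psi(s,U)$ with $H=H'=0$. Taking $s=1/2$ and using~\eqref{oneangle},
\begin{equation}\label{pair}
\xi_{\rm pair}\ge\min_{0\le x\le\theta}\big[-a\log Q(\theta-x)^2-b\log Q(x)\big].
\end{equation}
For $0<\theta<\pi$ the derivative at $x=\theta$ is positive, so the minimizer has $0<\theta-x<\pi$. Since
\begin{equation*}
F(\phi)-Q(\phi)^2=\tfrac14(1-\kappa)^2\sin^2\phi ,
\end{equation*}
we find $\xi(\theta)<\xi_{\rm pair}$. Examples of such a gap were constructed in Ref.~\cite{msw}. Here it occurs for every noncommuting pair of equal purity. The ratio of the right-hand side of~\eqref{pair} to $\xi$ tends to two if we let $b\to\infty$ and then $r\to1$.

\section{Fully universal machine}\label{sec:universal}

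We now return to general loads and assume nothing about the states, so that $\mathcal F$ contains all pairs. Following Gutman~\cite{gutman}, we require the first error to have exponent at least $\lambda>0$ for every pair, and ask for the best exponent of the second.

With $E_1=\lambda$, Eq.~\eqref{criterion} constrains $E_2$ separately at each pair. By Theorem~\ref{th:general}, one sequence of machines is therefore optimal for all pairs simultaneously. Its exponent is
\begin{equation}\label{gutman}
E^*_c(\brho';\lambda)=\inf_{\brho,H,H'}\ \max_{0\le s<1}\frac{-s\lambda-\Psi(s)}{1-s},
\end{equation}
where we display the load $c$ of port $C$. The best machine that ignores this port has exponent $E^*_0$. In the classical problem the optimal exponent is independent of $c$: it suffices to test whether ports $A$ and $B$ hold the same distribution~\cite{gutman}.

To see what happens for qubits we take $\lambda$ small. The derivative of~\eqref{twisted} at $s=0$ is the twisted logarithm
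\begin{equation}
\ell_H(\rho)=2H+\log\big(e^{-H}\rho\,e^{-H}\big).
\end{equation}
In terms of it we define
\begin{align}
S_c(\brho)=\inf_H\Big\{&-(a+b)\log\tr\exp\frac{a\ell_H(\rho_1)+b\ell_H(\rho_2)}{a+b}\nonumber\\
&-c\log\tr\exp\ell_H(\rho_2)\Big\}.\label{stein}
\end{align}
By the Golden--Thompson inequality $\tr\exp\ell_H(\rho_2)\le1$, with equality only if $[H,\rho_2]=0$~\cite{so}. Port $C$ thus penalizes every twist that does not commute with $\rho_2$. In Appendix~\ref{app:logs} we show that $S_c$ is the limit of~\eqref{gutman}, and that the penalty cannot be avoided. The result is as follows.

\begin{theorem}\label{th:gutman}
For every pair $\brho$, $E^*_c(\brho;\lambda)\le S_c(\brho)$ and $E^*_c(\brho;\lambda)\to S_c(\brho)$ as $\lambda\to0$. If $[\rho_1,\rho_2]\ne0$ and $c>0$, then $S_c(\brho)>S_0(\brho)$. In that case $E^*_c(\brho;\lambda)>E^*_0(\brho;\lambda)$ for all sufficiently small $\lambda$.
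\end{theorem}

The copies at port $C$ therefore help, although their state is the same under both hypotheses. One can think of them as a partial reference frame for the measurement on the other two ports.

\section{Conclusions}

We have determined the error exponents of programmable discrimination for mixed qubit states. For known purity and equal program loads, the optimal exponent is given by Eq.~\eqref{xi}. It interpolates between the quantum Chernoff bound and the Uhlmann fidelity, and one machine reaches it for all pairs. For general states and loads, Eq.~\eqref{criterion} describes all achievable exponents. The classical rule of the least favorable pair fails, and so does the optimality of tests that discard a training sample.

Our results are restricted to qubits. The optimal machine relies on two facts special to them: two spins couple without multiplicity, and $SL(2,\mathbb C)$ maps any three distinct points of the Bloch sphere to any other three. Whether Eq.~\eqref{main}, written in terms of $F$ and $Q$, holds for depolarized pure states in higher dimensions is left open.

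\appendix

\section{Powers of the effective states}\label{app:powers}

Here we prove Eq.~\eqref{key}. The idea of balancing a vector with the complexified group goes back to Kempf and Ness~\cite{kn}, and was applied to large deviations in Refs.~\cite{fw,bcv}.

By~\eqref{blocks} it suffices to find a planar $H$ such that
\begin{equation}\label{key2}
f_{\bj}(\brho)^s\le2(L+1)^3f_{\bj}\big(\brho^{(s,H)}\big),\quad0\le s\le1 .
\end{equation}
Both sides scale in the same way when $\rho_1$ or $\rho_2$ is multiplied by a constant. We may thus replace them by positive matrices $g_1,g_2$ of unit determinant.

Write $\bj=(j_0,j_1,j_2)$, and let $\pi_j$ be the spin-$j$ representation of $SL(2,\mathbb C)$. Let $\ket I$ be the normalized invariant vector of the three spins. For a triple $\mathbf g=(g_0,g_1,g_2)$ of positive matrices of unit determinant, define
\begin{equation}
\Theta(\mathbf g)=\bra I\pi_{j_0}(g_0)\otimes\pi_{j_1}(g_1)\otimes\pi_{j_2}(g_2)\ket I .
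\end{equation}
The reduced state of $\ket I$ on the last two spins is the normalized projector onto total spin $j_0$. Hence $f_{\bj}(g_1,g_2)=\Theta(\openone,g_1,g_2)$.

For $u_0,u_1,u_2\in\mathbb C^2$ let
\begin{align*}
w_0(u)&=\big|\langle I|u_0^{\otimes2j_0}\otimes u_1^{\otimes2j_1}\otimes u_2^{\otimes2j_2}\rangle\big|^2,\\
w_\delta(u)&=w_0(u)\prod_{i<l}|\det(u_i,u_l)|^{2\delta}\qquad(\delta>0).
\end{align*}
These functions are invariant under $u_i\to hu_i$ for $h\in SL(2,\mathbb C)$. With $d_i=2j_i+2\delta$, set
\begin{align}
M_\delta(\mathbf g)&=\max_{\|u_i\|=1}w_\delta\big(g_0^{1/2}u_0,g_1^{1/2}u_1,g_2^{1/2}u_2\big)\nonumber\\
&=\max_{u_i\ne0}\frac{w_\delta(u)}{\prod_i\bra{u_i}g_i^{-1}\ket{u_i}^{d_i}} .\label{M}
\end{align}
The second form shows that $M_\delta$ is invariant under $g_i\to hg_ih^\dagger$. The projectors onto spin coherent states are bounded by $\openone$ and average to $\openone/(2j+1)$. Therefore
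\begin{equation}\label{sandwich}
M_0(\mathbf g)\le\Theta(\mathbf g)\le(L+1)^3M_0(\mathbf g).
\end{equation}

Fix $\delta>0$, and put $\mathbf g=(\openone,g_1,g_2)$ and $\mathbf 1=(\openone,\openone,\openone)$. Let the unit vectors $e_0,e_1,e_2$ maximize the quotient in~\eqref{M} for $\mathbf 1$, and let $v_0,v_1,v_2$ maximize it for $\mathbf g$. Because $\delta>0$, no two vectors of either triple are proportional. So there is $h\in SL(2,\mathbb C)$ with $he_i\propto v_i$ for all three $i$. Let $\tilde g_i=h^{-1}g_i(h^{-1})^\dagger$.

The triple $e$ now maximizes the quotient for both $\mathbf 1$ and $\tilde{\mathbf g}$. The ratio of these two quotients is
\begin{equation*}
\prod_i\left(\frac{\bra{u_i}\tilde g_i^{-1}\ket{u_i}}{\langle u_i|u_i\rangle}\right)^{d_i},
\end{equation*}
and it must be stationary at $u=e$. Each $e_i$ is thus an eigenvector of $\tilde g_i$, with some eigenvalue $\lambda_i$. It follows that $M_\delta(\mathbf g)=M_\delta(\mathbf 1)\prod_i\lambda_i^{d_i}$. Using $e$ as a trial triple for the matrices $\tilde g_i^{\,s}$, we obtain
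\begin{equation}\label{interp}
M_\delta(\tilde g_0^{\,s},\tilde g_1^{\,s},\tilde g_2^{\,s})\ge M_\delta(\mathbf 1)^{1-s}M_\delta(\mathbf g)^s .
\end{equation}
Let $h=e^HV$ be the polar decomposition, with $V\in SU(2)$. The congruence by $e^{sH}V$ takes the triple on the left to $\mathbf g_s=(\openone,g_1^{(s,H)},g_2^{(s,H)})$. The left-hand side of~\eqref{interp} is therefore $M_\delta(\mathbf g_s)$.

The twist $H$ is planar. Indeed, the quotient for $\mathbf 1$ is stationary under $e_i\to e^{tZ}e_i$ for every traceless Hermitian $Z$, and its numerator is constant. This gives $\sum_id_i\bra{e_i}Z\ket{e_i}=0$, so the Bloch vectors of the $e_i$ are linearly dependent. The matrices $V\tilde g_iV^\dagger$, which are $e^{-2H}$, $e^{-H}g_1e^{-H}$ and $e^{-H}g_2e^{-H}$, are then real in a common orthonormal basis. Hence so are $H$, $g_1$ and $g_2$.

Finally we remove $\delta$. From $e^{-H}ge^{-H}\le\|g\|e^{-2H}$ and the operator monotonicity of $x^s$, we get $\|g_i^{(s,H)}\|\le\|g_i\|^s\le\|g_i\|$. Thus
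\begin{equation*}
M_\delta(\mathbf g_s)\le(\|g_1\|\,\|g_2\|)^{2\delta}M_0(\mathbf g_s),
\end{equation*}
whatever $H$ and $s$ are. Also, $w_\delta\to w_0$ on a dense set, so $\liminf_{\delta\to0}M_\delta\ge M_0$ at the fixed triples $\mathbf 1$ and $\mathbf g$. For small enough $\delta$, Eq.~\eqref{interp} then gives
\begin{equation*}
M_0(\mathbf g_s)\ge\tfrac12M_0(\mathbf 1)^{1-s}M_0(\mathbf g)^s
\end{equation*}
for all $s\in[0,1]$. Using~\eqref{sandwich} and $\Theta(\mathbf 1)=1$, we arrive at~\eqref{key2}. The proof for $\Sigma_2$ is the same, with $(j_0,j_1,j_2)=(J,j_A,j_{BC})$.

\section{Twisted logarithms}\label{app:logs}

In this appendix we prove Theorem~\ref{th:gutman}. In Eq.~\eqref{gutman} we rename the first pair and its twist as $(\omega_1,\omega_2)$ and $H_0$, and the second as $\brho$ and $H$. Let
\begin{align}
D={}&\tr\omega_1\big[(a+b)\log\omega_1-a\ell_H(\rho_1)-b\ell_H(\rho_2)\big]\nonumber\\
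&+c\tr\omega_2\big[\log\omega_2-\ell_H(\rho_2)\big].
\end{align}
By the Gibbs variational principle, $S_c$ is the infimum of $D$ over $\omega_1$, $\omega_2$ and $H$.

For the upper bound take $H_0=0$. Since $\Psi$ is convex and $\Psi(1)=0$, the ratio $-\Psi(s)/(1-s)$ is nondecreasing. It is therefore at most $\lim_{s\to1}[-\psi(s,\openone)/(1-s)]=D$. This gives $E^*_c\le S_c$.

For the lower bound we need an expansion that is uniform in $H$. Write $\rho=e^He^{2K}e^H$ with $K$ Hermitian, and consider the entire function $A(z)=e^{zH}e^{zK}$. It is bounded on vertical strips and unitary for imaginary $z$. For real $y$,
\begin{equation}\label{lines}
A(\pm1+iy)A(\pm1+iy)^\dagger=e^{iyH}\rho^{\pm1}e^{-iyH}.
\end{equation}
By the maximum principle, $\rho^{(z,H)}=A(z)A(\bar z)^\dagger$ has norm at most $\|\rho^{-1}\|$ for $|{\rm Re}\,z|\le1$. Cauchy's estimates then show that $\ell_H(\rho)$ is bounded, and that for $0\le t\le1/2$
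\begin{equation*}
\rho^{(t,H)}=\openone+t\,\ell_H(\rho)+O(t^2),
\end{equation*}
both uniformly in $H$.

The Araki--Lieb--Thirring inequality~\cite{araki} states that $\tr(X^sY^sX^s)^{1/s}\le\tr XYX$ for positive $X,Y$ and $0<s\le1$. It implies $\omega_i^{(s,H_0)}\le\tilde\omega_i^{\,s}$ for some states $\tilde\omega_i$, into which we also absorb the rotation $U$. Moreover $\tilde\omega^{1-t}=\tilde\omega-t\tilde\omega\log\tilde\omega+O(t^2)$ uniformly in $\tilde\omega$. Using $\log x\le x-1$ in~\eqref{psi}, we obtain
\begin{equation*}
\Psi(1-t)\le-tS_c+Ct^2,
\end{equation*}
where $C$ depends only on $\brho$ and the loads. The choice $t=\sqrt\lambda$ gives $E^*_c\ge S_c-(C+1)\sqrt\lambda$ for $\lambda\le1/4$. This proves the first claim.

Now let $[\rho_1,\rho_2]\ne0$ and $c>0$. For unit vectors $e$ define
\begin{equation*}
\Gamma(e)=a\log\bra e\rho_1\ket e+b\log\bra e\rho_2\ket e ,
\end{equation*}
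and let $\Gamma^*$ be its maximum. Every eigenvector $e$ of $\rho_2$ has $\Gamma(e)<\Gamma^*$. Otherwise stationarity would make it an eigenvector of $\rho_1$ too, and the states would commute.

Let $\mu(H)$ be the largest eigenvalue of $a\ell_H(\rho_1)+b\ell_H(\rho_2)$. The trace of this matrix does not depend on $H$. The first term in~\eqref{stein} is therefore a continuous, strictly decreasing function of $\mu(H)$.

We also need the behavior at large twists. Let $H={\rm diag}(-h,h)$ in a basis $e,e^\perp$, and let $h\to\infty$. The eigenvectors of $e^{-H}\rho e^{-H}$ are within $O(e^{-2h})$ of this basis, and its largest eigenvalue is $e^{2h}\bra e\rho\ket e[1+o(1)]$. Hence, uniformly in $e$,
\begin{equation}\label{infinite}
\ell_H(\rho)\to{\rm diag}\Big(\log\bra e\rho\ket e,\ \log\frac{\det\rho}{\bra e\rho\ket e}\Big).
\end{equation}
In particular $\sup_H\mu(H)\ge\Gamma^*$.

Suppose that $S_c=S_0$. The second term in~\eqref{stein} is nonnegative, so a minimizing sequence $H_l$ for $S_c$ must satisfy
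\begin{equation}\label{contra}
\lim_l\mu(H_l)\ge\Gamma^*,\qquad\lim_l\tr\exp\ell_{H_l}(\rho_2)=1 .
\end{equation}
Passing to a subsequence, we have two cases.

In the first, $H_l$ diverges and its eigenbasis converges to some $e,e^\perp$. By~\eqref{infinite} and~\eqref{contra}, $x=\bra e\rho_2\ket e$ solves $x+(\det\rho_2)/x=1$. So $x$ is an eigenvalue of $\rho_2$, and $e,e^\perp$ are its eigenvectors. Since $\det\rho/\bra e\rho\ket e\le\bra{e^\perp}\rho\ket{e^\perp}$, we find $\lim_l\mu(H_l)\le\max\{\Gamma(e),\Gamma(e^\perp)\}<\Gamma^*$.

In the second, $H_l\to H$. Equality in the Golden--Thompson inequality gives $[H,\rho_2]=0$, so $\ell_H(\rho_2)=\log\rho_2$. For a unit vector $e$ put $e_y=e^{-iyH}e$. The three-lines theorem applied to $\bra eA(z)$, with Eq.~\eqref{lines}, gives $\bra e\rho_1^{(s,H)}\ket e\le\max_y\bra{e_y}\rho_1\ket{e_y}^s$. Differentiating at $s=0$ and taking a maximizing $y$, we obtain
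\begin{equation*}
\bra e\ell_H(\rho_1)\ket e\le\log\bra{e_y}\rho_1\ket{e_y}.
\end{equation*}
By concavity of the logarithm,
\begin{equation*}
\bra e\log\rho_2\ket e\le\log\bra e\rho_2\ket e=\log\bra{e_y}\rho_2\ket{e_y}.
\end{equation*}
Therefore
\begin{equation*}
\bra e\,a\ell_H(\rho_1)+b\ell_H(\rho_2)\ket e\le\Gamma(e_y)\le\Gamma^* .
\end{equation*}
The first inequality is strict unless $e$ is an eigenvector of $\rho_2$. If it is, then so is $e_y$, and the second inequality is strict. Thus $\mu(H)<\Gamma^*$.

Both cases contradict~\eqref{contra}, and we conclude that $S_c>S_0$.

\end{document}
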